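# A Tight Approximation Analysis for Certified Lipschitz Sequence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much approximation power a causal sequence model loses when its Lipschitz constant has to be certified. Feedforward networks certified to be 1-Lipschitz were recently shown to approximate every 1-Lipschitz map. We prove that this fails for all causal models with a quadratic certificate, including Lipschitz-bounded recurrent networks and spectrally normalized causal convolutional networks of any size. To approximate every 1-Lipschitz operator with memory $m$, a certified constant of $(1-o(1))\sqrt m$ is necessary and $\sqrt m$ is sufficient. With a certified constant $o(\sqrt m)$, the worst-case error is asymptotically that of the zero predictor. If the output may be delayed by $D$ steps, the threshold is of order $\sqrt{(m+D)/(D+1)}$.

## 1. Introduction

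Neural networks that predict well can react sharply to small changes of their input (Szegedy et al., 2014). This is a particular concern for models of signals and dynamical systems. They are often placed in a feedback loop, whose stability depends on how much they amplify perturbations (Zames, 1966).

One remedy is to train only over models whose Lipschitz constant is *certified* by construction, for example by normalizing every layer (Cissé et al., 2017; Miyato et al., 2018). Certified sequence models include robust recurrent networks and recurrent equilibrium networks (Revay et al., 2021, 2024), their deep variants (Barbara et al., 2025), and Lipschitz-bounded one-dimensional convolutions (Pauli et al., 2023). In each case the certificate is a dissipation inequality with a quadratic storage function (Willems, 1972).

Several studies have asked whether certification costs approximation power. Huster et al. (2018) called for networks that can represent any Lipschitz function with a tight certified bound. Anil et al. (2019) proved universality under $\infty$-norm constraints and left the spectral norm open; see also Neumayer et al. (2023). Goujon (2026) and Murari et al. (2026) recently settled the Euclidean question for feedforward networks: certified 1-Lipschitz networks are dense in the 1-Lipschitz maps.

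The existing results do not answer the question for sequence models. First, the feedforward theorems can be applied to an entire input sequence, but the resulting network reads future inputs. Second, recurrent models approximate all operators with fading memory (Boyd and Chua, 1985; Revay et al., 2024), but these theorems do not preserve the Lipschitz constant in the certificate. Third, quadratic certificates are known to be conservative for a *given* state representation (Ando and Shih, 1998), but a learner can choose any other representation, nonlinear and of any dimension. For linear operators, quadratic certificates lose nothing. We know of no earlier result showing a loss that holds over all representations.

**Our Contributions.** We show that certified sequence models are not universal, and we determine the size of the loss. Theorem 7 constructs a scalar, time-invariant, 1-Lipschitz operator with memory $m$ on which every model with certified constant $\gamma$ has relative error at least $1-(1+o(1))\gamma/\sqrt m$, up to an arbitrarily small term. It also covers delayed outputs. Theorem 9 shows that the loss remains unbounded on a four-letter alphabet with polynomial precision. Theorem 10 and Corollary 11 give matching upper bounds, attained by convolutional networks. Theorem 12 shows that the loss disappears if the certificate may use a supremum norm in place of a Euclidean one. Theorem 13 and Corollary 14 combine these bounds.

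## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(\cdot)_+=\max(\cdot,0)$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean or Hilbert norm. A *causal operator* $G$ is a sequence of maps $G_t(u)=G_t(u_1,\dots,u_t)$, $t\ge1$. Inputs and outputs are scalars, except inside networks, where they may be vectors. We set $u_t=0$ for $t\le0$. For an input of length $L$, we write $G(u)=(G_1(u),\dots,G_L(u))$.

**Definition 1 (Gain).** A causal operator $G$ has *gain* at most $\gamma$ if $\|G(u)-G(u')\|\le\gamma\|u-u'\|$ for all inputs $u,u'$ of the same finite length.

**Definition 2 (Memory and delay).** Let $\mathcal F_m$ be the set of causal operators of gain at most 1 of the form $F_t(u)=f(u_{t-m+1},\dots,u_t)$, where $f\colon\mathbb R^m\to\mathbb R$ and $f(0)=0$. For an integer $D\ge0$, the *delayed operator* $F^D$ is given by $F^D_t=F_{t-D}$ for $t>D$ and $F^D_t=0$ otherwise.

A model of $F^D$ may thus read $D$ further inputs before it answers. The usual setting is $D=0$.

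**Definition 3 (Universality).** A set $\mathcal H$ of causal operators is *$(m,D)$-universal* if, for every $F\in\mathcal F_m$ and $\epsilon>0$, some $G\in\mathcal H$ satisfies $|G_t(u)-F^D_t(u)|\le\epsilon$ for all $t$ and all inputs with entries in $[-1,1]$.

Our main lower bound also holds on average. For a finitely supported distribution $\mathcal P$ over inputs and a target $Y$ that does not vanish on its support, the *relative error* of $G$ is
$$
\mathrm{err}_{\mathcal P}(G,Y)=\left(\frac{\mathbb E_{u\sim\mathcal P}\|G(u)-Y(u)\|^2}{\mathbb E_{u\sim\mathcal P}\|Y(u)\|^2}\right)^{1/2}.
$$
The zero predictor has relative error 1.

A *normalized network* is a feedforward network whose weight matrices have spectral norm at most 1 and whose activation is MaxMin, which sorts disjoint pairs of coordinates. It is 1-Lipschitz. We use the next result only to realize our upper bound by networks.

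**Proposition 4 (Corollary 4.1 in Murari et al., 2026).** Every 1-Lipschitz map $\mathbb R^p\to\mathbb R^q$ is, on every compact set, a uniform limit of normalized networks.

## 3. Certified Sequence Models

A quadratic certificate shows that the energy of an output perturbation is paid for by the current input or by energy stored in the state. For two inputs $u,u'$, write $\Delta G_t=G_t(u)-G_t(u')$, and similarly for other quantities.

**Definition 5 (Certified operator).** Let $\gamma>0$. A causal operator $G$ is *$\gamma$-certified* if there are maps $s_t(u_1,\dots,u_t)$ into real Hilbert spaces, with $s_0$ constant, such that for all $t\ge1$ and all $u,u'$,
$$
\|\Delta s_t\|^2+\|\Delta G_t\|^2\le\|\Delta s_{t-1}\|^2+\gamma^2\|\Delta u_t\|^2. \tag{1}
$$
We denote the set of scalar $\gamma$-certified operators by $\mathcal H_\gamma$.

Summing (1) over $t$ shows that $G$ has gain at most $\gamma$. The state $s_t$ may be infinite-dimensional and may depend on time and on the past inputs in any way. The definition also covers layer-by-layer certification, by the following standard facts about dissipative systems.

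**Theorem 6.**

1. A linear causal operator of gain at most $\gamma$ is $\gamma$-certified.
2. A $\gamma$-Lipschitz map applied separately at each time is $\gamma$-certified.
3. If $G^1$ is $\gamma_1$-certified and $G^2$ is $\gamma_2$-certified, then $G^2\circ G^1$ is $\gamma_1\gamma_2$-certified and $G^1+G^2$ is $(\gamma_1+\gamma_2)$-certified.

**Proof.** For part 1, the quadratic form $\sum_{\tau\le t}(\gamma^2\|u_\tau\|^2-\|G_\tau(u)\|^2)$ is nonnegative. It therefore equals $\|s_t(u)\|^2$ for a linear map $s_t$, and (1) holds with equality. For part 2, take $s_t=0$.

For part 3, let $s^1,s^2$ be the two states. For the composition, take $s_t=(\gamma_2s^1_t,\ s^2_t\circ G^1)$. For the sum, let $\gamma=\gamma_1+\gamma_2$, take $s_t=(\sqrt{\gamma/\gamma_1}\,s^1_t,\sqrt{\gamma/\gamma_2}\,s^2_t)$, and use $\|a+b\|^2\le\frac{\gamma}{\gamma_1}\|a\|^2+\frac{\gamma}{\gamma_2}\|b\|^2$. ∎

In particular, $\mathcal H_\gamma$ contains the following hypothesis sets:

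- **Certified recurrent models.** These have a state $x_t$, a fixed initial state, and a matrix $P\succeq0$ for which $s_t=P^{1/2}x_t$ satisfies (1), as in Revay et al. (2021, 2024) and Barbara et al. (2025).
- **Normalized convolutional and state-space networks**, denoted $\mathcal H^{\mathrm{conv}}_\gamma$. These are compositions of causal linear time-invariant filters and of normalized networks applied at each time, where the product of the filter gains is at most $\gamma$.

## 4. Approximation Analysis

### 4.1 Negative results

A small example illustrates the obstruction. Let $x\in\{0,1\}^2$ be the past input, and let the first output be the parity of $x$ divided by $\sqrt2$. The next input selects a diagonal of the square. The second output is $\pm1/\sqrt2$ at the two ends of that diagonal and $0$ at the other corners. For either selection, the pair of outputs is 1-Lipschitz in $x$.

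Now consider a certified state between the two outputs. By (1), it maps each side to squared length at most $\gamma^2-1/2$. The selection is not yet known, so it must map *both* diagonals to squared length at least 2. In a Hilbert space, the squared diagonals of a quadrilateral sum to at most the squared sides (Enflo, 1969). Hence $\gamma^2\ge3/2$. We show that such losses can accumulate at almost every time step.

#### 4.1.1 Real-valued inputs

**Theorem 7.** Let $D\ge0$ and $m\geq 2$ be integers, let $n$ be an integer with $8\ln m<n<m$, and put
$$
\Gamma_-=\left(\Big(1-\frac{8\ln m}{n}\Big)\Big\lfloor\frac{m+D-n}{D+1}\Big\rfloor\right)^{1/2}.
$$
For every $\eta>0$, there exist $F\in\mathcal F_m$ and a finitely supported distribution $\mathcal P$ on $[-1,1]^{m+D}$ such that, for all $\gamma>0$ and $G\in\mathcal H_\gamma$,
$$
\mathrm{err}_{\mathcal P}(G,F^D)\ge1-\frac{\gamma}{\Gamma_-}-\eta .
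$$

The proof is in Appendix A.2. The target reads a point $x\in\mathbb R^n$ and then outputs a sequence of functions of $x$. Each oscillates along thin tubes parallel to the vectors of an orthonormal basis, and later inputs choose where the tubes lie. Different rounds use nearly orthogonal directions, so the target spends its Lipschitz budget only once in each direction. The energy of a Hilbert-valued state, however, does not depend on the basis, so the state pays for every round.

Tubes that shorten a metric in selected directions go back to Hedlund (1932); see also Braides et al. (2002). The accumulation of Hilbert-space inequalities over scales is familiar from embedding lower bounds (Newman and Rabinovich, 2003).

**Corollary 8.** For $m\ge200$, no subset of $\mathcal H_\gamma$ is $(m,0)$-universal if $\gamma^2<m-6\sqrt{m\ln m}$.

Indeed, $D=0$ and $n=\lceil\sqrt{8m\ln m}\,\rceil$ give $\Gamma_-^2\ge m-2\sqrt{8m\ln m}-1\ge m-6\sqrt{m\ln m}$. In particular, no fixed certified constant suffices for all 1-Lipschitz operators with finite memory.

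#### 4.1.2 Finite alphabets

The instance of Theorem 7 uses an exponentially large range of scales. Polynomial precision is enough for an unbounded gap.

**Theorem 9.** Let $m=2^T$ for an integer $T\ge1$, and let $\epsilon=1/(16m^2)$. There exists $F\in\mathcal F_m$ with the following property. If $G\in\mathcal H_\gamma$ satisfies $|G_t(u)-F_t(u)|\le\epsilon/112$ for all $u\in\{0,\epsilon,3/4,1\}^m$ and $t\le m$, then $\gamma\ge\sqrt{\log_2m}/56$.

The proof is in Appendix A.3.

### 4.2 Positive results

#### 4.2.1 Quadratic certificates

Without delay, a model can store one copy of each input for every output that depends on it. This gives a certified constant $\sqrt m$. With delay, one copy can serve several outputs.

**Theorem 10.** For every $F\in\mathcal F_m$, the operator $F^D$ is $\Gamma_+$-certified, where
$$
\Gamma_+=\sqrt{\frac{m+D}{D+1}}.
$$

**Corollary 11.** The set $\mathcal H^{\mathrm{conv}}_\gamma$ is $(m,D)$-universal for every $\gamma\ge\Gamma_+$.

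Both results are proved in Appendix A.4. By Corollary 8, no architecture with a quadratic certificate improves asymptotically on storing copies.

#### 4.2.2 Supremum-norm certificates

The loss comes from the Euclidean geometry of the state. With a different norm, the dissipation inequality is exact.

**Theorem 12.** Every causal operator of gain at most $\gamma$ satisfies (1) for some maps $s_t$ into $\ell_\infty$, with $s_0$ constant and with states measured in the supremum norm.

The proof, also in Appendix A.4, is a metric version of the required supply of Willems (1972).

## 5. Universality

We now combine the two sides. For fixed $m$ and $D$, the *worst-case approximation error* of a hypothesis set is
$$
\mathcal A(\mathcal H)=\sup_{F\in\mathcal F_m}\ \sup_{\mathcal P}\ \inf_{G\in\mathcal H}\ \mathrm{err}_{\mathcal P}(G,F^D),
$$
where $\mathcal P$ ranges over the finitely supported distributions on $[-1,1]^{m+D}$ for which the error is defined.

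**Theorem 13.** Let $m,n,D$ be as in Theorem 7. If $\mathcal H^{\mathrm{conv}}_\gamma\subseteq\mathcal H\subseteq\mathcal H_\gamma$, then
$$
\Big(1-\frac\gamma{\Gamma_-}\Big)_+\le\mathcal A(\mathcal H)\le\Big(1-\frac\gamma{\Gamma_+}\Big)_+ .
$$

**Proof.** The lower bound is Theorem 7. For the upper bound, multiply the networks in $\mathcal H^{\mathrm{conv}}_{\Gamma_+}$ given by Corollary 11 by $\min(1,\gamma/\Gamma_+)$. ∎

The lower bound applies to every learning algorithm with outputs in $\mathcal H_\gamma$, even with unlimited noiseless data. Taking $n=\lceil\sqrt{8m\ln m}\,\rceil$, and using $\lfloor x\rfloor\ge\max(1,x-1,x/2)$ for $x\ge1$, gives the universality threshold.

**Corollary 14.** Let $\Gamma(m,D)$ be the infimum of those $\gamma$ for which $\mathcal H_\gamma$ is $(m,D)$-universal.

1. For $m\ge200$, we have $m-6\sqrt{m\ln m}\le\Gamma(m,0)^2\le m$.
2. As $m\to\infty$, uniformly in $D$, we have $(\frac12-o(1))\frac{m+D}{D+1}\le\Gamma(m,D)^2\le\frac{m+D}{D+1}$.
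3. If moreover $D/m\to0$ or $D/m\to\infty$, then $\Gamma(m,D)^2=(1-o(1))\frac{m+D}{D+1}$.

The same bounds hold with $\mathcal H^{\mathrm{conv}}_\gamma$ in place of $\mathcal H_\gamma$.

## 6. Conclusion

We showed that the universality of certified feedforward networks does not extend to causal models. With quadratic certificates, approximating all 1-Lipschitz operators of memory $m$ costs a factor asymptotic to $\sqrt m$, whatever the architecture. A delay proportional to the memory reduces this factor to a constant.

Two questions remain open. At polynomial precision, our bounds only place the factor between orders $\sqrt{\log m}$ and $\sqrt m$. Also, Theorem 12 shows that exact non-Euclidean certificates exist, but does not give a trainable parameterization of them.

## Appendix A. Deferred Proofs

### A.1 Construction of operators with finite memory

Both lower bounds use functions of a point $x\in\mathbb R^n$ that are selected by later inputs. We first turn such a family into a scalar time-invariant operator.

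**Lemma 15.** Let $1\le\ell_1<\dots<\ell_T\le m-n$ and $Q\ge1$ be integers, and let $R\ge1$ and $0<\beta\le1$. For a word $k$ over $[Q]$, let $k^t$ denote its prefix of length $\ell_t$. For every $t\in[T]$ and $k\in[Q]^{\ell_t}$, let $z_k\colon\mathbb R^n\to[-R,R]$ vanish outside $[-R,R]^n$. Assume that $(z_{k^1},\dots,z_{k^T})\colon\mathbb R^n\to\mathbb R^T$ is 1-Lipschitz for every $k\in[Q]^{\ell_T}$. Put
$$
\epsilon=\frac{\beta}{8QmR},\qquad b_j=\frac{1+j/Q}{2}\quad(j\in[Q]).
$$
Then there is $F\in\mathcal F_m$ with the following property. For every $x\in[-R,R]^n$ and every word $k$ of any length $\ell$, on the input $(\epsilon x,b_{k_1},\dots,b_{k_\ell},0,0,\dots)$, the operator $F$ outputs $\epsilon z_{k^t}(x)/(1+\beta)$ at time $n+\ell_t$ whenever $\ell_t\le\ell$, and outputs $0$ at all other times.

**Proof.** Let $\chi_j(v)=(1-8Q|v-b_j|)_+$, let $I_j$ be its closed support, and let $I_0=[-1/4,1/4]$. The intervals $I_0,\dots,I_Q$ are at pairwise distance at least $1/(4Q)$. Define
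$$
\tilde F_\tau(u)=\sum_{t=1}^T\sum_{k\in[Q]^{\ell_t}}\epsilon\, z_k\Big(\frac{(u_{\tau-\ell_t-n+1},\dots,u_{\tau-\ell_t})}{\epsilon}\Big)\prod_{j=1}^{\ell_t}\chi_{k_j}(u_{\tau-\ell_t+j}),
$$
and let $F=\tilde F/(1+\beta)$. Since $\epsilon R\le1/8$, the term $(t,k)$ vanishes unless the $n+\ell_t$ inputs ending at time $\tau$ lie in $I_0^n\times I_{k_1}\times\dots\times I_{k_{\ell_t}}$. This gives the stated outputs. The operator is time-invariant, has memory at most $m$, and vanishes at $0$. It remains to show that $\tilde F$ has gain at most $1+\beta$.

By subdividing the segment from $u$ to $u'$, we may assume that $\|u-u'\|_\infty<1/(4Q)$. Say that position $i$ has *type* $j$ if $u_i$ or $u_i'$ lies in $I_j$. Each position has at most one type. An *episode* consists of $n$ consecutive positions of type $0$, followed by a maximal nonempty run of positions with types in $[Q]$. Distinct episodes are disjoint.

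A term can be nonzero at $u$ or $u'$ only if $\tau$ is the $\ell_t$-th position of the run of an episode and the word lists the first $\ell_t$ types of that run. Fix an episode whose run has types $k$. Let $y,y'$ be its first $n$ inputs under $u,u'$, and let $v,v'$ be its remaining inputs. Its output differences are
$$
\Pi_t(v)\,\epsilon\big(z_{k^t}(y/\epsilon)-z_{k^t}(y'/\epsilon)\big)+\epsilon z_{k^t}(y'/\epsilon)\big(\Pi_t(v)-\Pi_t(v')\big),
$$
where $\Pi_t\in[0,1]$ is the product of the $\ell_t$ factors $\chi_{k_j}$.

As a vector indexed by $t$, the first summand has norm at most $\|y-y'\|$. Since $|\Pi_t(v)-\Pi_t(v')|\le8Q\sqrt m\|v-v'\|$ and $T\le m$, the second has norm at most $8\epsilon RQm\|v-v'\|=\beta\|v-v'\|$. Their sum has norm at most $(1+\beta)\|(y,v)-(y',v')\|$. Squaring and summing over the episodes completes the proof. ∎

### A.2 Proof of Theorem 7

Put
$$
T=\Big\lfloor\frac{m+D-n}{D+1}\Big\rfloor\ge1,\qquad\mu=\sqrt{\frac{8\ln m}{n}},\qquad\theta=\sqrt{1-\mu^2},
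$$
so that $\Gamma_-=\theta\sqrt T$. Note that $n\ge3$. Throughout, $K$ is a sufficiently large integer, and constants in $O(\cdot)$ depend only on $m,n,D$. Let $\mathbb B$ be the unit ball of $\mathbb R^n$ and $\omega$ its volume.

**Bases.** Fix orthonormal bases $\mathcal B_1,\dots,\mathcal B_T$ of $\mathbb R^n$ such that
$$
|\langle a,a'\rangle|\le\mu\quad\text{whenever $a$ and $a'$ belong to different bases.} \tag{2}
$$
To see that they exist, draw independent uniformly random bases. By the spherical cap bound (Ball, 1997, Lemma 2.2), each pair violates (2) with probability at most $2e^{-n\mu^2/2}=2m^{-4}$. There are fewer than $(nT)^2/2\le m^4/2$ pairs.

**Lines and edges.** Level $t\in[T]$ has scale $\delta_t=K^{-3(T+1-t)}$. Writing $\mathcal B_t=\{a_1,\dots,a_n\}$, define the lattices
$$
\Lambda_t=\frac{\delta_t}{K}\sum_j\mathbb Za_j,\qquad\Lambda_{t,i}=\delta_t\mathbb Za_i+nK\delta_t\sum_{j\ne i}\mathbb Za_j .
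$$
Then $nK^2\Lambda_t\subseteq\Lambda_{t,i}\subseteq\Lambda_t$, and $\Lambda_{t,i}$ has cell volume $V_t=\delta_t(nK\delta_t)^{n-1}$. Let $O_t$ be a set of representatives of $\Lambda_t/nK^2\Lambda_t$. It has $Q=(nK^2)^n$ elements, called *offsets*. For $o\in O_t$, the *sites* in direction $i$ are
$$
Z_{t,o,i}=o+iK\delta_t\sum_ja_j+\Lambda_{t,i},
$$
and the *lines* of $(t,o)$ are the sets $p+\mathbb Ra_i$ with $i\in[n]$ and $p\in Z_{t,o,i}$.

Distinct lines of $(t,o)$ are at distance at least $K\delta_t$. This is clear for parallel lines. For directions $i\ne i'$, choose $j\notin\{i,i'\}$. The $a_j$-coordinates of the two lines are constant and differ by $(i-i')K\delta_t$ modulo $nK\delta_t$.

Let $E_{t,o}$ be the finite set of *edges* $(p,p+\delta_ta_i)$ with $i\in[n]$ and $p\in Z_{t,o,i}\cap\mathbb B$. For a map $s$ from $\mathbb R^n$ to a Hilbert space, define the energy
$$
\mathcal E_{t,o}(s)=\frac{V_t}{n\omega}\sum_{(p,p')\in E_{t,o}}\frac{\|s(p)-s(p')\|^2}{\delta_t^2}.
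$$
The rectangular cells of $\Lambda_{t,i}$ have diameter $O(K\delta_t)=O(1/K)$. Hence
$$
\frac{V_t|E_{t,o}|}{n\omega}=1+O(1/K). \tag{3}
$$
All expectations over offsets are uniform. We first show that the energy at one level bounds the average energy at the next.

**Lemma 16.** Let $s$ be a $\gamma$-Lipschitz map from $\mathbb R^n$ to a Hilbert space. For all $t<T$ and $o\in O_t$,
$$
\mathbb E_{o'\in O_{t+1}}\mathcal E_{t+1,o'}(s)\le\mathcal E_{t,o}(s)+O(\gamma^2/K).
$$

**Proof.** By scaling, assume $\gamma=1$. Write $\delta=\delta_t$, $h=K^2\delta$ and $\delta'=\delta_{t+1}=K^3\delta$. Let $\varphi$ be a smooth probability density supported in $h\mathbb B$, with $\int\|\nabla\varphi\|=O(1/h)$. The map $\bar s=s*\varphi$ is smooth, 1-Lipschitz, and within distance $h$ of $s$ everywhere.

*Level $t+1$.* For $a'\in\mathcal B_{t+1}$, let $q_{a'}(x)=\|s(x+\delta'a')-s(x)\|^2/\delta'^2$. This function takes values in $[0,1]$ and is $(4/\delta')$-Lipschitz. Each point of $\Lambda_{t+1}$ belongs to $Z_{t+1,o',i}$ with probability $(\delta'/K)^n/V_{t+1}$. The average energy is therefore a Riemann sum of mesh $\delta'/K$:
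$$
\mathbb E_{o'}\mathcal E_{t+1,o'}(s)=\frac1{n\omega}\sum_{a'}\Big(\frac{\delta'}K\Big)^n\sum_{p\in\Lambda_{t+1}\cap\mathbb B}q_{a'}(p)=\frac1{n\omega}\sum_{a'}\int_{\mathbb B}q_{a'}+O(1/K).
$$
Replacing $s$ by $\bar s$ changes $q_{a'}$ by at most $4h/\delta'=4/K$. By Jensen's inequality,
$$
\frac{\|\bar s(x+\delta'a')-\bar s(x)\|^2}{\delta'^2}\le\int_0^1\|\partial_{a'}\bar s(x+\lambda\delta'a')\|^2\,d\lambda .
$$
Translating $\mathbb B$ by at most $\delta'$ changes the integral of a $[0,1]$-valued function by $O(\delta')$. Thus
$$
\mathbb E_{o'}\mathcal E_{t+1,o'}(s)\le\frac1{n\omega}\int_{\mathbb B}\sum_{a'\in\mathcal B_{t+1}}\|\partial_{a'}\bar s\|^2+O(1/K). \tag{4}
$$

*Change of basis.* The integrand in (4) is the squared Hilbert–Schmidt norm of the derivative of $\bar s$. It therefore equals $\sum_{a\in\mathcal B_t}\|\partial_a\bar s\|^2$.

*Level $t$.* Fix $a_i\in\mathcal B_t$. The cells $p+[0,\delta)a_i+\sum_{j\ne i}[0,nK\delta)a_j$, for $p\in Z_{t,o,i}$, tile $\mathbb R^n$. On the cell of $p$, define
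$$
g(x)=\frac{s(p+\delta a_i)-s(p)}{\delta},\qquad\tilde s(x)=s(p)+\langle x-p,a_i\rangle\,g(x).
$$
Then $\|g\|\le1$ and $\|s-\tilde s\|=O(K\delta)$ everywhere. On every line parallel to $a_i$, the map $\tilde s$ is continuous and piecewise affine with derivative $g$. Integration by parts along these lines gives
$$
\partial_{a_i}\bar s=g*\varphi+(s-\tilde s)*\partial_{a_i}\varphi .
$$
The last term has norm $O(K\delta/h)=O(1/K)$. By Jensen's inequality,
$$
\int_{\mathbb B}\|\partial_{a_i}\bar s\|^2\le\int_{(1+h)\mathbb B}\|g\|^2+O(1/K)\le V_t\sum_{p\in Z_{t,o,i}\cap\mathbb B}\frac{\|s(p+\delta a_i)-s(p)\|^2}{\delta^2}+O(1/K).
$$
Here we used that cells with $p\notin\mathbb B$ meet $(1+h)\mathbb B$ only in a shell of volume $O(1/K)$. Summing over $i$ and substituting in (4) proves the lemma. ∎

We next construct the target. Fix offsets $o_1,\dots,o_T$. The *tubes* of level $t$ are the closed neighborhoods of radius $\delta_t/\mu$ of the lines of $(t,o_t)$. For large $K$, distinct tubes of level $t$ are at distance at least $K\delta_t/2$. Let $W_t$ be their union, and define weights by
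$$
c_1=1,\qquad c_{t+1}=\mu c_t\ \text{ on }W_t,\qquad c_{t+1}=c_t\ \text{ outside }W_t .
$$
These satisfy
$$
c_t^2-c_{t+1}^2=\theta^2c_t^2\,\mathbf 1_{W_t}. \tag{5}
$$
The *$c_t$-length* of a polygonal path is the integral of $c_t$ along it. Let $d_t(x,x')$ be the infimum of the $c_t$-lengths of polygonal paths from $x$ to $x'$. We compare this metric with the norm
$$
N_t(v)=\sup\big\{\langle w,v\rangle:\ \|w\|\le1,\ |\langle w,a\rangle|\le\mu\text{ for all }a\in\mathcal B_1\cup\dots\cup\mathcal B_{t-1}\big\}.
$$
It satisfies
$$
\mu\|v\|\le N_{t+1}(v)\le N_t(v)\le\|v\|,\qquad N_t(a)=1\ \text{ and }\ N_{t+1}(a)=\mu\quad\text{for }a\in\mathcal B_t. \tag{6}
$$
The equality $N_t(a)=1$ holds because $w=a$ is feasible by (2).

**Lemma 17.** For all $t\in[T]$ and $x,x'\in\mathbb R^n$, uniformly in the offsets,
$$
d_t(x,x')\ge(1-O(1/K))\,N_t(x'-x)-O(\delta_t/K).
$$

**Proof.** We use induction on $t$. Since $T\le m$, the constants may increase at each step. For $t=1$, we have $d_1(x,x')=N_1(x'-x)$. Assume the bound at level $t$, with factor $\lambda=1-O(1/K)\le1$, and take a polygonal path from $x$ to $x'$.

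List the level-$t$ tubes met by the path in order, merging consecutive repetitions. Since the tubes are separated, the list has finite length $r\ge0$. For each entry, take the subpath from the first to the last contact with that tube during this entry, and call it a *ride*. The remaining $r+1$ subpaths, called *transfers*, avoid $W_t$ except possibly at their endpoints. Pieces may be trivial.

On a transfer, $c_{t+1}=c_t$. If its displacement is $v$, then by the induction hypothesis and (6), its $c_{t+1}$-length is at least
$$
\lambda N_{t+1}(v)-O(\delta_t). \tag{7}
$$
A ride has displacement $v=\xi a+v'$ with $a\in\mathcal B_t$ and $\|v'\|\le2\delta_t/\mu$. By (6), $\mu N_t(v)\ge N_{t+1}(v)-O(\delta_t)$. Since $c_{t+1}\ge\mu c_t$ everywhere, (7) also bounds the $c_{t+1}$-length of a ride from below.

Let $S$ be the sum of $N_{t+1}(v)$ over all $2r+1$ pieces. By the triangle inequality, $S\ge N_{t+1}(x'-x)$. Transfers between consecutive rides join distinct tubes, so also $S\ge(r-1)\mu K\delta_t/2$. Hence $(2r+1)\delta_t\le3\delta_t+4S/(\mu K)$. The $c_{t+1}$-length of the path is therefore at least
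$$
\lambda S-O((2r+1)\delta_t)\ge(1-O(1/K))S-O(\delta_t).
$$
Since $\delta_t\le\delta_{t+1}/K$, the bound holds at level $t+1$. ∎

**Lemma 18.** There is a number $\kappa=1-O(1/K)\le1$, independent of the offsets, and there are functions $z_1,\dots,z_T\colon\mathbb R^n\to\mathbb R$ such that:

1. $z_t$ depends only on $o_1,\dots,o_t$, vanishes outside $2\mathbb B$, and satisfies $|z_t|\le\theta\kappa\delta_t/2$;
2. on each edge of $E_{t,o_t}$, the function $z_t$ equals $\theta\kappa\delta_t/2$ at one endpoint and $-\theta\kappa\delta_t/2$ at the other;
3. the map $(z_1,\dots,z_T)\colon\mathbb R^n\to\mathbb R^T$ is 1-Lipschitz.

**Proof.** Give alternating signs to the sites on each line of $(t,o_t)$, by a rule depending only on $(t,o_t)$. Let $P^+$ and $P^-$ be the positive and negative endpoints of edges in $E_{t,o_t}$.

By (6), distinct sites on one line are at $N_t$-distance at least $\delta_t$. Sites on different lines are at $N_t$-distance at least $\mu K\delta_t\ge\delta_t$. By Lemma 17, we can therefore choose $\kappa=1-O(1/K)\le1$ so that $d_t(P^+,P^-)\ge\kappa\delta_t$ for all levels and offsets. Define
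$$
z_t(x)=\theta\Big(\frac{\kappa\delta_t}2-d_t(x,P^+)\Big)_+-\theta\Big(\frac{\kappa\delta_t}2-d_t(x,P^-)\Big)_+ .
$$
At most one of the two terms is nonzero at any point. If $z_t(x)\ne0$, Lemma 17 and (6) show that $x$ is within Euclidean distance $(\frac12+O(1/K))\delta_t/\mu$ of $P^+\cup P^-$. Thus $z_t$ vanishes outside $W_t\cap2\mathbb B$. Parts 1 and 2 follow.

The function $z_t$ is $\theta$-Lipschitz for $d_t$. Indeed, each term is, and if $z_t(x)>0>z_t(x')$, then
$$
z_t(x)-z_t(x')=\theta\big(\kappa\delta_t-d_t(x,P^+)-d_t(x',P^-)\big)\le\theta\,d_t(x,x').
$$
In particular, $z_t$ is continuous.

For part 3, note that a straight segment meets finitely many tubes, each in an interval. Divide it into finitely many pieces such that membership in every $W_t$ is constant on the interior of each piece. Let $[q,q']$ be a piece, and evaluate $c_t$ and $\mathbf 1_{W_t}$ on its interior. If the interior is outside $W_t$, then $z_t(q)=z_t(q')=0$. Otherwise $|z_t(q)-z_t(q')|\le\theta c_t\|q-q'\|$. By (5),
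$$
\sum_{t=1}^T|z_t(q)-z_t(q')|^2\le\sum_{t=1}^T(c_t^2-c_{t+1}^2)\,\|q-q'\|^2\le\|q-q'\|^2 .
$$
The triangle inequality in $\mathbb R^T$ gives the same Lipschitz bound for the whole segment. ∎

**Proof of Theorem 7.** Identify each $O_t$ with $[Q]$. Put $\ell_t=1+(t-1)(D+1)$, so that $\ell_T\le m-n$. For $k\in[Q]^{\ell_t}$, let $z_k$ be the function $z_t$ of Lemma 18 for the offsets $k_{\ell_1},\dots,k_{\ell_t}$. Apply Lemma 15 with $R=2$ and $\beta=1/K$. Let $F$, $\epsilon$ and $b_j$ be as given there, and let $Y=F^D$.

For $\mathbf o=(o_1,\dots,o_t)$ and $x\in\mathbb R^n$, let $u(x,\mathbf o)$ be the following input of length $m+D$. It starts with $\epsilon x$, continues with $D+1$ copies of each of $b_{o_1},\dots,b_{o_t}$ in turn, and is padded with zeros. Put $\tau_t=n+t(D+1)$, which equals $n+\ell_t+D$ for $t\geq1$. For $x\in2\mathbb B$, the output of $Y$ on this input is $\epsilon z_j(x)/(1+1/K)$ at time $\tau_j$ for $1\le j\le t$, and is zero at all other times.

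For any causal operator $G$, define
$$
g_{\mathbf o}(x)=\epsilon^{-1}G_{\tau_t}(u(x,\mathbf o)),\qquad[G]^2=\sum_{t=1}^T\mathbb E_{o_1,\dots,o_t}\,\mathcal E_{t,o_t}(g_{o_1,\dots,o_t}).
$$
The map $G\mapsto[G]$ is a seminorm. By Lemma 18 and (3),
$$
[Y]^2=\theta^2T\,(1+O(1/K)). \tag{8}
$$

*Certified operators have small seminorm.* Let $G\in\mathcal H_\gamma$ have states $s_\tau$. For $\mathbf o$ of length $t\ge0$, put $\sigma_{\mathbf o}(x)=\epsilon^{-1}s_{\tau_t}(u(x,\mathbf o))$. Summing (1) over the first $n$ times shows that $\sigma_\emptyset$ is $\gamma$-Lipschitz.

For $t\ge1$, let $\mathbf o^-=(o_1,\dots,o_{t-1})$. The inputs $u(x,\mathbf o)$ and $u(x,\mathbf o^-)$ agree up to time $\tau_{t-1}$. The inputs $u(x,\mathbf o)$ and $u(x',\mathbf o)$ agree after time $n$. Summing (1) over $\tau_{t-1}<\tau\le\tau_t$ therefore gives
$$
\|\sigma_{\mathbf o}(x)-\sigma_{\mathbf o}(x')\|^2+|g_{\mathbf o}(x)-g_{\mathbf o}(x')|^2\le\|\sigma_{\mathbf o^-}(x)-\sigma_{\mathbf o^-}(x')\|^2. \tag{9}
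$$
In particular, every $\sigma_{\mathbf o}$ is $\gamma$-Lipschitz. Define
$$
A_t=\mathbb E\,\mathcal E_{t,o_t}(\sigma_{o_1,\dots,o_{t-1}}),\qquad A_t'=\mathbb E\,\mathcal E_{t,o_t}(\sigma_{o_1,\dots,o_t}).
$$
By (9), $[G]^2\le\sum_t(A_t-A'_t)$. By (3), $A_1\le\gamma^2(1+O(1/K))$. The map $\sigma_{o_1,\dots,o_t}$ does not depend on $o_{t+1}$, so Lemma 16 gives $A_{t+1}\le A'_t+O(\gamma^2/K)$. Since $A'_T\ge0$, the sum telescopes to
$$
[G]^2\le\gamma^2(1+O(1/K)). \tag{10}
$$

*The distribution.* For each $t\in[T]$, each $\mathbf o=(o_1,\dots,o_t)$, each edge of $E_{t,o_t}$ and each endpoint $p$ of that edge, place mass
$$
\frac{2V_t}{Q^t\,n\omega\,\delta_t^2\,\epsilon^2}
$$
on the input $u(p,\mathbf o)$. Let $\pi$ be the sum of these point masses and $\mathcal P$ its normalization. The support is a finite subset of $[-1,1]^{m+D}$. Write $\|G\|_\pi^2=\int\|G(u)\|^2\,d\pi$.

The inequality $(a-b)^2\le2a^2+2b^2$, applied on each edge, gives $[G]\le\|G\|_\pi$ for every causal operator $G$. For $Y$, that inequality is an equality on each edge, because the two endpoint values are opposite. Moreover, on an input of level $t$, each earlier output of $Y$ is at most $K^{-3}$ times the output at time $\tau_t$ in absolute value. Hence $\|Y\|_\pi=(1+O(1/K))[Y]$.

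For $G\in\mathcal H_\gamma$ with $\gamma\le\theta\sqrt T$, equations (8) and (10) now give
$$
\mathrm{err}_{\mathcal P}(G,Y)=\frac{\|G-Y\|_\pi}{\|Y\|_\pi}\ge\frac{[Y]-[G]}{\|Y\|_\pi}\ge1-\frac{\gamma}{\theta\sqrt T}-O(1/K).
$$
For larger $\gamma$, the claim is trivial. Choosing $K$ so that the last term is at most $\eta$ completes the proof. ∎

### A.3 Proof of Theorem 9

Let $n=m/2$ and $r_t=2^{t-1}$ for $t\in[T]$. The *blocks of level $t$* are the $n/r_t$ consecutive intervals of length $r_t$ that partition $[n]$. Identify $\{0,1\}^n$ with $\mathbb F_2^n$, and let $U_t$ be the subspace of vectors that are constant on each block of level $t$.

Each coset $C$ of $U_t$ is a cube whose edges flip one block of level $t$. Fix signs $\mathrm{sgn}_C\colon C\to\{\pm1\}$ that are opposite across every edge. For a chain $C_1\supset\dots\supset C_T$, where $C_t$ is a coset of $U_t$, define
$$
z_t(x)=\frac1{7\sqrt{r_t}}\sum_{p\in C_t}\mathrm{sgn}_{C_t}(p)\Big(\frac{r_t}4-\|x-p\|^2\Big)_+ .
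$$
Distinct points of $C_t$ are at distance at least $\sqrt{r_t}$. So at most one term is nonzero at any $x$, and $z_t=\pm\sqrt{r_t}/28$ on $C_t$.

*The map $(z_1,\dots,z_T)$ is 1-Lipschitz.* Fix $x$, and let $p_0$ be a nearest point of $\{0,1\}^n$. Call $t$ *active* if $\|x-p_t\|<\sqrt{r_t}/2$ for some $p_t\in C_t$. For active $t$, we have $\|x-p_0\|^2\le r_t/4$, and the vector $v_t=p_0-p_t\in\{0,\pm1\}^n$ has at most $r_t$ nonzero entries. The corresponding row of the Jacobian is
$$
\pm\frac27\Big(\frac{x-p_0}{\sqrt{r_t}}+\frac{v_t}{\sqrt{r_t}}\Big).
$$
The active rows $(x-p_0)/\sqrt{r_t}$ have total squared norm at most $1/2$, by a geometric sum starting at the smallest active level. The active rows $v_t/\sqrt{r_t}$ have Gram entries of absolute value at most $2^{-|t-t'|/2}$, so their Gram matrix has norm at most $(1+\sqrt2)^2$.

The active rows of the Jacobian thus form a matrix of norm at most $\frac27(2^{-1/2}+1+\sqrt2)<1$. On any segment, the map is continuous and piecewise polynomial, and inactive coordinates vanish. Hence it is 1-Lipschitz.

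*The target.* Put $\ell_t=1+n-n/r_t$, so that $\ell_1=1$ and $\ell_T=m-n$. Given $C_t$, there are $2^{\ell_{t+1}-\ell_t}$ choices of $C_{t+1}$. We let the letters in positions $\ell_t+1,\dots,\ell_{t+1}$ of a binary word make this choice. Apply Lemma 15 with $Q=2$, $R=m$ and $\beta=1$. This gives $F\in\mathcal F_m$ with $\epsilon=1/(16m^2)$, $b_1=3/4$ and $b_2=1$.

*The lower bound.* For a coset $C$ of $U_t$, let $\mathcal E_C(s)$ be the average of $\|s(p)-s(p')\|^2/r_t$ over the edges of $C$. Let $t<T$. Each block of level $t+1$ is the union of two blocks of level $t$, and flipping these two blocks partitions $C$ into squares. Over all blocks of level $t+1$, every edge of $C$ is a side of exactly one square. Every edge of every coset $C'\subset C$ of $U_{t+1}$ is a diagonal of exactly one square.

In a Hilbert space, the squared sides of a quadrilateral $y_1y_2y_3y_4$ exceed its squared diagonals in total by $\|y_1-y_2+y_3-y_4\|^2\ge0$. There are twice as many sides as diagonals, and $r_{t+1}=2r_t$. Therefore
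$$
\mathbb E_{C'\subset C}\,\mathcal E_{C'}(s)\le\mathcal E_C(s). \tag{11}
$$

Let $G$ be as in the theorem, with states $s_\tau$. Put $\sigma_0(x)=\epsilon^{-1}s_n(\epsilon x)$. By (1), $\mathcal E_{C_1}(\sigma_0)\le\gamma^2$. Having chosen $C_1,\dots,C_t$, let $\sigma_t(x)$ be $\epsilon^{-1}$ times the state at time $n+\ell_t$, on the input $\epsilon x$ followed by the letters encoding these cosets.

Across an edge of $C_t$, the outputs of $F$ at that time differ by $\epsilon\sqrt{r_t}/28$. Those of $G$ therefore differ by at least $\epsilon\sqrt{r_t}/56$. Summing (1) as in (9) gives
$$
\mathcal E_{C_t}(\sigma_t)\le\mathcal E_{C_t}(\sigma_{t-1})-56^{-2}.
$$
For $t<T$, use (11) to choose $C_{t+1}$ with $\mathcal E_{C_{t+1}}(\sigma_t)\le\mathcal E_{C_t}(\sigma_t)$. After $T$ steps, we obtain $0\le\gamma^2-T/56^2$. ∎

### A.4 Proof of Theorem 10, Corollary 11 and Theorem 12

**Proof of Theorem 10 and Corollary 11.** Let $f$ define $F$, and let
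$$
\Phi\colon\mathbb R^{m+D}\to\mathbb R^{D+1},\qquad\Phi(w)_i=f(w_i,\dots,w_{i+m-1}).
$$
The entries of $\Phi(w)$ are $F_m(w),\dots,F_{m+D}(w)$, so $\Phi$ is 1-Lipschitz. Consider the three layers
$$
w_t=(u_{t-m-D+1},\dots,u_t),\qquad v_t=\Phi(w_t),\qquad y_t=\frac1{D+1}\sum_{j=0}^D(v_{t-j})_{j+1},
$$
with $v_t=0$ for $t\le0$. The first is a causal linear filter of gain at most $\sqrt{m+D}$. The third uses each coordinate of each $v_t$ at most once, so by the Cauchy–Schwarz inequality it has gain at most $1/\sqrt{D+1}$.

Every summand in $y_t$ equals $F^D_t(u)$, where for $t\le D$ we use $f(0)=0$. Thus the composition is $F^D$, and Theorem 6 shows that it is $\Gamma_+$-certified.

By Proposition 4, we can replace $\Phi$ by a normalized network that is within $\epsilon$ of it on $[-1,1]^{m+D}$. This changes every output by at most $\epsilon$ and gives an element of $\mathcal H^{\mathrm{conv}}_{\Gamma_+}$. ∎

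**Proof of Theorem 12.** For inputs $u,u'$ of length $t$, define the *cost*
$$
\Big(\sum_{\tau\le t}\big(\gamma^2\|\Delta u_\tau\|^2-\|\Delta G_\tau\|^2\big)\Big)^{1/2},
$$
which is real because $G$ has gain at most $\gamma$. Let $\rho_t(u,u')$ be the infimum of the total cost of finite chains from $u$ to $u'$. This is a pseudometric, and $\rho_0=0$. It is separable, since $\rho_t(u,u')\le\gamma\|u-u'\|$. For a dense sequence $(u^{(j)})_j$, the map $s_t(u)=(\rho_t(u,u^{(j)})-\rho_t(0,u^{(j)}))_j$ takes values in $\ell_\infty$ and satisfies $\|\Delta s_t\|_\infty=\rho_t(u,u')$.

Fix $u,u'$ of length $t$. Take a chain between their prefixes of length $t-1$, with link costs $\alpha_i$ and total cost $A$. Write $\alpha_i=\lambda_iA$ for a probability vector $\lambda$. Append a $t$-th input that starts at $u_t$ and moves by $\lambda_i(u'_t-u_t)$ along link $i$. Let $\alpha'_i$ be the new link costs and $e_i$ the increments of $G_t$. Then
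$$
\alpha_i'^2+\|e_i\|^2=\lambda_i^2\big(A^2+\gamma^2\|\Delta u_t\|^2\big).
$$
The triangle inequality for the vectors $(\alpha'_i,e_i)$ gives
$$
\rho_t(u,u')^2+\|\Delta G_t\|^2\le\Big(\sum_i\alpha'_i\Big)^2+\Big\|\sum_ie_i\Big\|^2\le A^2+\gamma^2\|\Delta u_t\|^2 .
$$
Taking the infimum over chains proves (1). ∎
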